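\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}_n}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{The Capacity of a Class of Noisy Feedback Gaussian Channels and a Criterion for the Optimality of Linear Feedback Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary colored Gaussian channel whose output is fed back through white Gaussian noise. All encoders are allowed, and the forward noise spectrum is bounded and bounded away from zero. For white noise plus flat partial-band interference, we find the capacity exactly in two regimes. In the first, the feedback noise level is arbitrary and the power is small enough. In the second, the water-filling level is below the interference and the feedback noise is large enough. The capacity is given by convex optimization and is achieved by the linear Cover-Pombra scheme. For every nonconstant H\"older spectrum, we then identify a critical power, determined by whether the spectrum on the water-filling band extends to a bounded analytic function in the disc. For large enough feedback noise, the same formula gives the capacity below this power, while linear coding is strictly suboptimal above it. Finally, for nonwhite moving average noise, linear coding is strictly suboptimal at every power and every positive feedback noise level.
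\end{abstract}

\section{Introduction}
The colored Gaussian channel with ideal feedback is well understood. Cover and Pombra \cite{CP} showed that it suffices to add a Gaussian signal to a linear function of the past noise. Kim \cite{Kim} gave the spectral form of the capacity, and the optimal filters are studied further in \cite{FS,SXH}. Work on noisy feedback follows two lines. The first takes the forward noise to be white, so that the capacity is unchanged, and studies error exponents and code design \cite{KLW,Nam}. The second takes it to be colored and bounds the rate \cite{CL,LE1,LE2}. The work closest to ours is that of Li and Elia \cite{LE1}, who placed the best Cover-Pombra rate between two convex programs. They later showed that their upper bound, which reveals the feedback noise to the decoder, holds for all encoders \cite{LE2}. This left two questions: what is the capacity, and does the linear scheme achieve it? The capacity is listed as open in \cite{LLPS}, and we know of no earlier nonwhite stationary example in which it was determined.

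In this paper, we give such examples and a criterion for the second question. The forward noise spectrum is nonconstant, bounded and bounded away from zero. The feedback noise is white with variance $\sigma^2>0$, and the power is $P>0$.
\begin{enumerate}
\item For a two-level spectrum, we determine the capacity for every $\sigma$ when $P$ is small enough. We also determine it for every $P$ whose water level is below the upper noise level when $\sigma$ is large enough (Theorem~\ref{thm:two}).
\item For a H\"older spectrum there is an explicit critical power $P^*$. For large enough $\sigma$, linear coding achieves the capacity if $P<P^*$ and does not if $P>P^*$ (Theorem~\ref{thm:crit}).
\item For moving average noise, including the channels simulated in \cite{LE1}, linear coding misses the capacity for all $P$ and $\sigma$ (Theorem~\ref{thm:ma}).
\end{enumerate}
In all of our exact results feedback strictly increases the capacity. In this they differ from the thresholds of \cite{XCWZ}, beyond which noisy state information is useless.

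The reason for the criterion is as follows. The gain from correlating the input with the noise is linear in the input amplitude, while a two-valued function of the feedback costs the decoder at most one bit at any amplitude. Inside the signaling band, amplitude is free to first order, because it replaces signal power. Rare large pulses therefore beat linear coding, unless a causal input cannot obtain any correlation from those frequencies alone. This is a condition of analyticity. When it holds, the converse follows from a dimension-free entropy inequality (Lemma~\ref{lem:key}).

Section II collects the tools. Section III gives the model and an achievable rate, and Section IV gives an upper bound for all encoders. Section V treats partial-band interference. Section VI constructs the nonlinear scheme, Section VII proves and discusses the criterion, and Section VIII concludes.

\emph{Notations:} Logarithms are natural and $x^n=[x_1,\dots,x_n]^T$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $\zeta,\zeta',\zeta''$ denote independent vectors with the standard Gaussian law $\gamma$. The sign $\int$ without limits is the mean over the unit circle. A function $a=\sum a_kz^k$ acts as the filter $(aX)_t=\sum a_kX_{t-k}$, and $[a]_+=\sum_{k\ge1}a_kz^k$. It is strictly causal if $a=[a]_+$. Filters have real coefficients. The matrix $\T(a)$ has entries $a_{k-j}$, $1\le k,j\le n$. The cross-spectrum of $X$ with $Z$ is $\sum_k\E[X_tZ_{t-k}]z^k$. The Hardy spaces of the disc are $H^2$ and $H^\infty$.

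\section{Technical Preliminaries}
We use the following known facts.
\begin{itemize}
\item[F1.] \cite{GSV} For square-integrable $X$, the derivative of $I(s)=I(X;\sqrt sX+\zeta)$ is half the minimum mean-square error $\mathrm{mmse}(s)$, which is nonincreasing. Hence $I$ is concave and $s\,\mathrm{mmse}(s)\le 2I(s)\le s\E|X|^2$.
\item[F2.] \cite{Tal} If $Q$ is Gaussian with covariance at most $k\m I$, any law $Q'$ can be coupled to $Q$ with mean-square distance at most $2kD(Q'\|Q)$. The squared distance between the means obeys the same bound.
\item[F3.] \cite{BGL} For $0<\rho<1$, $D(P_{\sqrt\rho X+\sqrt{1-\rho}\zeta}\|\gamma)\le\rho D(P_X\|\gamma)$.
\item[F4.] \cite{BS} For bounded $a,b$, we have $\|\T(a)\|\le\|a\|_\infty$, $\T(a)^T\T(a)\le\T(|a|^2)$ and $\|\T(a)\T(b)-\T(ab)\|_F^2=o(n)$. If uniformly bounded symmetric matrices satisfy $\|\m K_n-\T(a)\|_F^2=o(n)$, then $\|f(\m K_n)-\T(f(a))\|_F^2=o(n)$ for continuous $f$. In particular $\frac1n\tr f(\m K_n)\to\int f(a)$. If $X$ is stationary with bounded spectrum, then $\E|\T(a)X^n-(aX)^n|^2=o(n)$.
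\item[F5.] (Privalov \cite{Zyg}) The map $[\cdot]_+$ is bounded on the H\"older algebra $C^\beta$, $0<\beta<1$.
\item[F6.] (Nehari \cite{Neh}) If $a$ is bounded and $|\int a\bar u\bar v|\le K\|u\|_2\|v\|_2$ for all $u\in H^2$, $v\in zH^2$, then $\|a-\bar F\|_\infty\le K$ for some $F\in H^\infty$.
\end{itemize}

We also need a simple version of the entropy continuity in \cite{PW}.
\begin{lemma}\label{lem:cont}
If $\zeta$ is independent of $(X,X',\Theta)$ and $0<t\le1/2$, then
\[
h(X'+\zeta|\Theta)-h(X+\zeta|\Theta)\le t\,\E|X|^2+\E|X'-X|^2/(2t).
\]
Thus, if $\E|X|^2=O(n)$ and $\E|X'-X|^2=o(n)$, the two entropies differ by $o(n)$.
\end{lemma}
\begin{proof}
Fix $\Theta$. The vector $X'+\zeta$ can be realized as the sum of $X+\sqrt{1-t}\,\zeta'$ and $X'-X+\sqrt t\,\zeta''$. By data processing and F1,
\[
I(X';X'+\zeta)\le I(X;X+\zeta)/(1-t)+\E|X'-X|^2/(2t).
\]
Now use $I(X;X+\zeta)\le\E|X|^2/2$ and average over $\Theta$.
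\end{proof}

\section{Modeling and Achievable Rate}
\subsection{Modeling}
The channel is $Y_i=X_i+W_i$, and the encoder observes $Y_i+V_i$ after time $i$. The noises are independent stationary centered Gaussian processes, and $V$ is white with variance $\sigma^2$. Throughout, the spectrum $S_w$ of $W$ is nonconstant and bounded, with $w_{\min}=\operatorname{ess\,inf}S_w>0$. The encoder knows its own inputs, so its observation amounts to $Z=W+V$, with spectrum $S_z=S_w+\sigma^2$. Let $C(P,\sigma)$ be the capacity, for average error probability, under $\E|X^n|^2\le nP$. Let $C^{open}(P)$ be the nonfeedback capacity. Its water level $L_0$ solves $\int(L_0-S_w)_+=P$.

Given the whole process $Z$, the noise $W$ has spectrum $\sigma^2S_w/S_z\ge\omega$, where $\omega=\sigma^2w_{\min}/(\sigma^2+w_{\min})$. We may therefore write
\begin{equation}\label{eq:white}
W=W'+\sqrt\omega\,\zeta,\qquad \zeta\text{ white and independent of }(W',Z).
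\end{equation}

\begin{definition}
An $n$-block scheme consists of a random variable $\Theta$, independent of the noises, and inputs $X_i=X_i(\Theta,Z^{i-1})$, $i\le n$. Its rate is $I(\Theta;Y^n)/n$. It is linear (a Cover-Pombra scheme) if $\Theta=S^n\sim\mathcal N(0,\m K_s)$ and $X^n=S^n+\m B_nZ^n$ with $\m B_n$ strictly lower triangular.
\end{definition}

The largest rate $R_{n,max}^{noisy}$ of a linear scheme of power at most $P$ is the quantity bounded in \cite{LE1}. We put $R^{lin}(P,\sigma)=\limsup_nR_{n,max}^{noisy}$. Note that time-varying schemes are included.

\begin{lemma}\label{lem:code}
Every $n$-block scheme of power at most $P$ has rate at most $C(P,\sigma)$, and some sequence of such schemes, with $n\to\infty$, has rates tending to $C(P,\sigma)$.
\end{lemma}
\begin{proof}
The first claim follows by coding over strategies \cite{Sha}. By scaling $X^n$ and using \eqref{eq:white} and Lemma~\ref{lem:cont}, we may assume that the power is below $P$. Draw codewords whose letters are independent copies of $\Theta$, and run one letter per block of length $n$. Decode by comparing the sum of the one-block information densities with a threshold. The noises are mixing, so for the true codeword the sum per block tends to $I(\Theta;Y^n)$. For any other codeword, the exponential of the sum has mean at most one given the output. The union bound gives every rate below $I(\Theta;Y^n)/n$. The vanishing fraction of codewords with excess expected power is replaced by zero. The second claim now follows from Fano's inequality.
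\end{proof}

\subsection{A Convex Formula for an Achievable Rate}
For a bounded strictly causal filter $B$, the effective noise is $N=W+BZ$. Its spectrum and its cross-spectrum with $Z$ are
\[
S_N=|1+B|^2S_w+\sigma^2|B|^2,\qquad \Gamma=S_w+BS_z .
\]
For a water level $L$, put
\begin{gather*}
S_y=\max(S_N,L),\qquad \mu=\frac1L-\frac1{S_y}\ge0,\\
R(L,B)=\frac12\int\log\frac{S_y}{S_N},\qquad P(L,B)=\int\left(S_y-S_N+|B|^2S_z\right).
\end{gather*}
The function $\mu$ vanishes on the signaling band. Define
\begin{equation}\label{eq:J}
\J(L,B)=R(L,B)-\frac{P(L,B)}{2L}=\max_{S_s\ge0}\int\Big[\frac12\log\Big(1+\frac{S_s}{S_N}\Big)-\frac{S_s+|B|^2S_z}{2L}\Big].
\end{equation}
Let $\mathcal B$ be the set of strictly causal filters with $\|B\|_\infty\le\varrho=\frac14\min(1,\sqrt{w_{\min}}/\sigma)$. Our capacity formula will be
\begin{equation}\label{eq:Rstar}
R^*(P,\sigma)=\min_{L>0}\Big\{\frac P{2L}+\max_{B\in\mathcal B}\J(L,B)\Big\}.
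\end{equation}
By \eqref{eq:J}, the outer problem is convex in $1/L$. Next, we show that the inner problem is a concave maximization.

\begin{lemma}\label{lem:lin}
(i) $\J(L,\cdot)$ is strongly concave on $\mathcal B$ and has a unique maximizer $B_L$. A strictly causal $B$ with $\|B\|_\infty<\varrho$ equals $B_L$ if and only if
\begin{equation}\label{eq:stat}
\left[\Gamma/S_N+\mu\Gamma-S_w/L\right]_+=0 .
\end{equation}
(ii) There is a level $L=L(P,\sigma)>w_{\min}$ with $P(L,B_L)=P$. It attains the minimum in \eqref{eq:Rstar}. It tends to $w_{\min}$ as $P\to0$, and to $L_0$ as $\sigma\to\infty$.

(iii) $C^{open}<R^*\le R^{lin}\le C$.
\end{lemma}
\begin{proof}
(i) On $\mathcal B$ we have $\int\log|1+B|=\int\re B=0$. Hence $\J(L,B)$ equals $-\int f(B)$ plus a term free of $B$, where at each frequency
\begin{equation}\label{eq:f}
f(b)=\frac12\log\Big(1+\frac{\sigma^2}{S_w}\Big|\frac b{1+b}\Big|^2\Big)+\vartheta\Big(\frac{S_N(b)}L\Big)+\Big(1-\frac{S_w}L\Big)\re b .
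\end{equation}
Here $\vartheta(x)=\frac12(x-1-\log x)$ for $x\ge1$, and $\vartheta(x)=0$ otherwise. The second term is convex, since $\vartheta$ is convex and nondecreasing and $S_N(b)$ is convex. Put $k=\sigma^2/S_w$ and $y=b/(1+b)$. Along a line of unit speed $|yy''|=2|b||y'|^2$, so the second derivative of the first term is at least
\[
\frac{k|y'|^2}{1+k|y|^2}\left(1-2|b|-2k|y|^2\right).
\]
For $|b|\le\varrho$ we have $k|y|^2\le1/9$, so this is at least $c\sigma^2$, with $c>0$ depending only on $S_w$. The gradient of $-\J$ is the left side of \eqref{eq:stat}, which proves (i).

(ii) By strong concavity $B_L$ is $L^2$-continuous in $L$, so $P(L,B_L)$ is continuous. The gradient of $f$ at zero is $(1-S_w/L)_+$. Hence $P(L,B_L)$ vanishes for $L\le w_{\min}$. It is positive for larger $L$ and tends to infinity. So $L(P,\sigma)$ exists and has the first limit. By \eqref{eq:J}, $R(L,B_L)\le P/(2L')+\J(L',B_L)$ for every $L'$, with equality at $L'=L$. Thus $L$ attains the minimum and $R^*=R(L,B_L)$. Strong concavity also gives $\|B_L\|_2=O(\sigma^{-2})$ uniformly in $L$. Therefore $P(L,B_L)\to\int(L-S_w)_+$ uniformly, which gives the second limit.

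(iii) The real function $(1-S_w/L)_+$ is nonconstant, so $B_L\ne0$ and $R^*>P/(2L)+\J(L,0)\ge C^{open}$. Take $\m B_n=\T(B_L)$ and water-fill the remaining power. By F4, the water levels tend to $L$ and the rates tend to $R^*$. The last inequality is Lemma~\ref{lem:code}.
\end{proof}

\section{An Upper Bound on $C(P,\sigma)$}
Let $\xi,U\in\mathbb R^n$ be standard Gaussian and jointly Gaussian, with $\m R=\E U\xi^T$. Let $\eta=\eta(\xi)$ be square-integrable, with $\eta_k$ depending only on $\xi^{k-1}$. Define
\[
\Phi(\eta)=h(U+\eta)-h(U)-\E\langle U,\eta\rangle=\tfrac12\E|\eta|^2-D(P_{U+\eta}\|\gamma).
\]
If $\m R$ is upper triangular, then $\eta$ does not anticipate $U$, and $\Phi\ge0$ is the discrete form of F\"ollmer's inequality (see \cite{Leh}). We need a version that allows some anticipation and charges only the part of $\eta$ that meets it. The proof uses Gaussian interpolation \cite{Pri} and conditioning on an auxiliary Gaussian observation, a device familiar from \cite{Eld}.

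\begin{lemma}\label{lem:key}
For each $\rho<1$ there are $c_0,K_0>0$, independent of $n$, with the following property. If $\|\m R\|\le\rho$, $\|\m\Delta\|\le c_0$ and $\m R-\m\Delta$ is upper triangular, then
\[
\Phi(\eta)\ge c_0I(\xi;\eta+\zeta)-K_0\E|\m\Delta^T\eta|^2 .
\]
\end{lemma}
\begin{proof}
By clipping the coordinates and using Lemma~\ref{lem:cont}, we may assume that $\eta$ is bounded. For $0\le t\le1$, let $\Phi_t$ be the value of $\Phi(\eta)$ when the cross-covariance is $\m R_t=\m R-(1-t)\m\Delta$. After enlarging $\rho$ and taking $c_0$ small, we have $\|\m R_t\|\le\rho$ for all $t$. Below, $Y=U+\eta$, and $K$ denotes constants depending only on $\rho$.

\emph{Step 1: an auxiliary observation.} Put $\delta^2=(1-\rho)^2/2$ and
\[
\Xi=\eta+\delta\zeta,\qquad I_0=I(\xi;\Xi),\qquad e_k=\eta_k-\E[\eta_k|\Xi^k].
\]
These do not depend on $t$. Since $I_0=\sum_kI(\eta_k;\Xi_k|\Xi^{k-1})$, F1 gives
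\begin{equation}\label{eq:e}
\E|e|^2\le2\delta^2I_0 .
\end{equation}
Realize $U=\rho^{-1/2}\m R_t\xi'+(\m I-\m R_t\m R_t^T/\rho)^{1/2}\zeta''$, where $\xi'=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta'$. The second term has covariance at least $(1-\rho)\m I$. Then
\begin{equation}\label{eq:sdpi}
\E D(P_{U+e|\Xi}\|\gamma)\stackrel{(a)}\le\E D(P_{\xi'|\Xi}\|\gamma)+\frac{\E|e|^2}{2(1-\rho)}\stackrel{(b)}\le\frac{1+\rho}2I_0 ,
\end{equation}
where (a) follows from the chain rule for $(\xi',U+e)$ against the law of $(\xi',U)$ and from convexity of divergence, and (b) follows from F3 and \eqref{eq:e}.

\emph{Step 2: the value at $t=0$.} Here $U_k$ is independent of $(\xi^{k-1},U^{k-1},\zeta)$. Thus $\E\langle U,\eta\rangle=\E\langle U,e\rangle=0$ and $\Phi_0=\sum_kI(\eta_k;\eta_k+U_k|Y^{k-1})$. By the concavity in F1,
\[
h(\Xi|Y)-h(\delta\zeta)\le\sum_kI(\eta_k;\eta_k+\delta\zeta_k|Y^{k-1})\le\delta^{-2}\Phi_0 .
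\]
Expanding $h(Y,\Xi)$ in both orders and using \eqref{eq:sdpi}, we obtain
\begin{equation}\label{eq:coerc}
(1+\delta^{-2})\Phi_0\ge I_0+h(U+e|\Xi)-h(U)\ge I_0-\E D(P_{U+e|\Xi}\|\gamma)\ge\frac{1-\rho}2I_0 .
\end{equation}

\emph{Step 3: the derivative.} Let $q_t(x,u)$ be the density of $(\xi,U)$, and let
\[
\alpha(x,u)=-\nabla_x\log q_t=(\m I-\m R_t^T\m R_t)^{-1}(x-\m R_t^Tu).
\]
Then $-\nabla_u\log q_t=u-\m R_t\alpha$. The vector $\alpha=\alpha(\xi,U)$ is centered and independent of $U$, with covariance at most $(1-\rho^2)^{-1}\m I$. Put $\hat\alpha=\E[\alpha|Y]$. The heat equation reads
\[
\partial_tq_t=\sum_{k,j}\m\Delta_{kj}\partial_{u_k}\partial_{x_j}q_t=-\operatorname{div}_u(q_t\m\Delta\alpha).
\]
Hence the density $p_t(y)=\int_{\mathbb R^n} q_t(x,y-\eta(x))\,dx$ of $Y$ satisfies
\[
\partial_tp_t=-\operatorname{div}(p_t\m\Delta\hat\alpha),\qquad -\nabla\log p_t(Y)=\E[U|Y]-\m R_t\hat\alpha .
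\]
Since $\eta$ is bounded, $p_t$, $p_t\hat\alpha$ and their derivatives have Gaussian decay, and $|\log p_t|$ grows at most quadratically. Integration by parts gives
\[
\frac d{dt}h(Y)=\E\langle\m\Delta\hat\alpha,U-\m R_t\hat\alpha\rangle,\qquad
\frac d{dt}\E\langle U,\eta\rangle=\E\langle\m\Delta\alpha,\eta\rangle=\E\langle\m\Delta\hat\alpha,Y\rangle ,
\]
where the last equality uses the independence of $\alpha$ and $U$. Therefore
\begin{equation}\label{eq:der}
\frac d{dt}\Phi_t=-\E\langle\hat\alpha,\m\Delta^T\eta\rangle-\E\langle\m\Delta\hat\alpha,\m R_t\hat\alpha\rangle .
\end{equation}

\emph{Step 4: the size of $\hat\alpha$.} Given $(\xi,\Xi)$, the vector $e$ is fixed and $U\sim\mathcal N(\m R_t\xi,\m I-\m R_t\m R_t^T)$. So
\[
D(P_{\xi,U+e,\Xi}\|P_{\xi,U}\times P_\Xi)\le I_0+\frac{\E|e|^2}{2(1-\rho^2)}\le2I_0 .
\]
Under the product law, $\alpha$ is centered Gaussian and independent of the last two variables. Applying F2 conditionally on those variables gives $\E\big|\E[\alpha(\xi,U+e)|U+e,\Xi]\big|^2\le KI_0$. Now $Y$ is a function of $(U+e,\Xi)$, and $|\alpha(\xi,U+e)-\alpha|\le K|e|$. With \eqref{eq:e}, this yields $\E|\hat\alpha|^2\le KI_0$.

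Integrating \eqref{eq:der}, we get
\[
\Phi_1\ge\Phi_0-K\|\m\Delta\|I_0-K\big(I_0\,\E|\m\Delta^T\eta|^2\big)^{1/2}.
\]
The lemma follows from \eqref{eq:coerc}, the arithmetic-geometric mean inequality and $I_0\ge I(\xi;\eta+\zeta)$.
\end{proof}

Next, we write an arbitrary encoder as a perturbation of a linear one.

\begin{definition}
Let $\Lambda\ge1$. A pair $(L,B)$ is $\Lambda$-regular if $B$ is bounded, strictly causal and satisfies \eqref{eq:stat}, if $S_w$, $S_N$ and $L$ lie in $[1/\Lambda,\Lambda]$, and if $\sigma^2\ge1/\Lambda$.
\end{definition}

For such a pair, let $H_N,H_z$ be the outer spectral factors of $S_N,S_z$, and put $r=\Gamma/(H_N\bar H_z)$. Since $S_NS_z=|\Gamma|^2+\sigma^2S_w$, we have $|r|^2\le1-1/(2\Lambda^2)$.

\begin{lemma}\label{lem:red}
Let $(L,B)$ be $\Lambda$-regular. For a sequence of $n$-block schemes of power at most $P$, put $g=X^n-(BZ)^n$ and $\eta=\T(1/H_N)g$. There exist a pair $(\xi,U)$ as above with $\m R=\T(r)$, a variable $\Theta'$ independent of it, and numbers $D_n\ge0$, such that $\eta_k$ is a function of $(\Theta',\xi^{k-1})$, linear if the scheme is linear, and
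\begin{gather}
I(\Theta;Y^n)\le n\Big(\frac P{2L}+\J(L,B)\Big)-\frac12\E g^T\T(\mu)g-\E\Phi(\eta)-D_n+o(n),\label{eq:red}\\
\E|\m A\eta|^2\le K_1\left(\|\m A\|_F^2+\|\m A\|^2D_n\right)\quad\text{for every matrix }\m A.\label{eq:T2}
\end{gather}
Here $\Phi$ is computed for fixed $\Theta'$, and $K_1$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
The two-sided processes $\tilde\xi=Z/H_z$ and $\tilde U=N/H_N$ are white with unit variance, and the cross-spectrum of $\tilde U$ with $\tilde\xi$ is $r$. Take $\xi=\tilde\xi^n$ and $\Theta'=(\Theta,\tilde\xi_{\le0})$. Since $\tilde\xi$ and $Z$ have the same past at every time, $\eta$ has the stated form. The vector $m=\E[\tilde U^n|\tilde\xi_{\le0}]$ has $\E|m|^2=\sum_{k=1}^n\sum_{j\ge k}r_j^2=o(n)$. Let $m'$ be an independent copy of $m$ and put $U=\tilde U^n-m+m'$. Then $(\xi,U)$ has the required law and is independent of $\Theta'$.

Let $Y'=\T(H_N)(U+\eta)=\T(H_N)U+g$. The difference $Y'-Y^n$ has mean square $o(n)$ and is a function of $(N_{\le0},\tilde\xi_{\le0},m')$. So it does not involve the white component in \eqref{eq:white} at times $1,\dots,n$. Lemma~\ref{lem:cont} gives
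\[
I(\Theta;Y^n)\le I(\Theta';Y^n)=h(Y')-h(Y'|\Theta')+o(n).
\]
Let $Q=\mathcal N(0,\T(1/S_y)^{-1})$ and $D_n=D(P_{Y'}\|Q)$. By F4 and $\E|g|^2=O(n)$,
\begin{align*}
h(Y')&=\frac n2\int\Big[\log(2\pi S_y)+\frac{S_N}{S_y}\Big]+\E\langle(N/S_y)^n,g\rangle+\frac12\E g^T\T(1/S_y)g-D_n+o(n),\\
h(Y'|\Theta')&=\frac n2\int\left[\log(2\pi S_N)+1\right]+\E\langle(N/S_N)^n,g\rangle+\E\Phi(\eta)+o(n).
\end{align*}
Subtract, and add the nonnegative number $(nP-\E|(BZ)^n+g|^2)/(2L)$. Since $1-S_N/S_y=(S_y-S_N)/L$, the result is the right side of \eqref{eq:red} plus $\E\langle G^n,g\rangle$, where
\[
G=N/S_y-N/S_N-BZ/L=W/L-(\mu+1/S_N)N .
\]
By \eqref{eq:stat}, $G_k$ is independent of $(\Theta,Z_{<k})$, which determines $g_k$. So the extra term vanishes.

Finally, $U+\eta=\T(1/H_N)Y'$, and the image of $Q$ under $\T(1/H_N)$ is centered Gaussian with covariance at most $\Lambda^2\m I$. The coupling of F2 gives $\E|\m A(U+\eta)|^2\le2\Lambda^2\|\m A\|_F^2+4\Lambda^2\|\m A\|^2D_n$, and \eqref{eq:T2} follows.
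\end{proof}

\begin{theorem}\label{thm:upper}
For each $\Lambda$ there is $\kappa>0$ with the following property. Suppose that $(L,B)$ is $\Lambda$-regular and that, for some $F\in H^\infty$ with real coefficients,
\begin{equation}\label{eq:cert}
\psi=(S_w-\bar F)/L-\mu\Gamma\qquad\text{satisfies}\qquad|\psi|^2\le\kappa\sigma^2\mu\quad\text{a.e.}
\end{equation}
Then $C(P,\sigma)\le P/(2L)+\J(L,B)$. If moreover $L=L(P,\sigma)$ and $B=B_L$, then $C=R^{lin}=R^*$.
\end{theorem}
\begin{proof}
Let $d=\psi\bar H_N/\bar H_z$ and $\m\Delta=\T(d)$. By \eqref{eq:stat}, $\Gamma/S_N-\psi$ is the conjugate of an $H^\infty$ function. So is $r-d=(\Gamma/S_N-\psi)\bar H_N/\bar H_z$. Hence $\T(r)-\m\Delta$ is upper triangular. Also $|d|^2\le\kappa\mu S_N\le\kappa\Lambda^2$. For small $\kappa$, Lemma~\ref{lem:key} gives $-\E\Phi(\eta)\le K_0\E|\m\Delta^T\eta|^2$. Write
\[
\m\Delta^T\eta=\T(\bar d/H_N)g+\m A\eta,\qquad\m A=\T(\bar d)-\T(\bar d/H_N)\T(H_N).
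\]
By F4, the first term has squared norm at most $\kappa g^T\T(\mu)g$, while $\|\m A\|_F^2=o(n)$ and $\|\m A\|^2\le4\kappa\Lambda^2$. With \eqref{eq:T2},
\[
-\E\Phi(\eta)\le2K_0\kappa\,\E g^T\T(\mu)g+8K_0K_1\Lambda^2\kappa D_n+o(n).
\]
For small $\kappa$, both terms are absorbed in \eqref{eq:red}. Lemmas~\ref{lem:code} and \ref{lem:lin} complete the proof.
\end{proof}

\section{The Capacity under Partial-Band Interference}
In this section, $S_w=\nu_0$ on a symmetric measurable set $\Omega_0$ of normalized measure $p\in(0,1)$, and $S_w=\nu_1>\nu_0$ on its complement $\Omega_1$. To apply Theorem~\ref{thm:upper}, we need a uniform bound on $B_L$ in spite of the jumps of $S_w$. We obtain it from an invariance under rearrangement of the band.

\begin{lemma}\label{lem:rear}
Let $G_0,G_1:\mathbb C\to\mathbb R$ be convex, with $a|x|^2-b\le G_j(x)\le b(1+|x|^2)$ for some $a,b>0$. The minimum of $\sum_j\int_{\Omega_j}G_j(x)$ over $x\in zH^2$ depends on $\Omega_0$ only through $p$. If one of $\pm(G_1-G_0)$ is everywhere at least $a|x|^2-b$, then every minimizer has $\|x\|_\infty\le K(a,b,p)$. No symmetry of $\Omega_0$ is needed.
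\end{lemma}
\begin{proof}
For a set $\Omega$ of measure $p$, let $s_\Omega$ be the analytic function whose real part is the Poisson integral of $1_\Omega$, with $s_\Omega(0)=p$. For the arc $I$ of measure $p$ centered at $1$, $s_I$ maps the disc conformally onto the strip $0<\re s<1$. So $\varphi=s_I^{-1}\circ s_{\Omega_0}$ is inner, $\varphi(0)=0$ and $1_{\Omega_0}=1_I\circ\varphi$ a.e. The powers $\varphi^k$, $k\in\mathbb Z$, are orthonormal, so $\varphi$ preserves Lebesgue measure (L\"owner's lemma). Thus $x\mapsto x\circ\varphi$ turns a competitor for $I$ into one for $\Omega_0$ with the same cost. Conversely, $x\in zH^2$ is orthogonal to $\varphi^k$ for $k\le0$. Its conditional expectation given $\varphi$ is therefore $\tilde x\circ\varphi$ with $\tilde x\in zH^2$, and by Jensen's inequality this costs no more. The first claim follows.

Suppose that $G_1-G_0\ge a|x|^2-b$, the other case being symmetric, and let $x$ be a minimizer. Comparison with zero bounds $\|x\|_2$. If we exchange subsets of $\Omega_0$ and $\Omega_1$ of equal measure, the minimum is unchanged, so the cost of $x$ cannot decrease. Hence
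\[
\operatorname*{ess\,sup}_{\Omega_1}\,(G_1-G_0)(x)\le\operatorname*{ess\,inf}_{\Omega_0}\,(G_1-G_0)(x).
\]
The right side is bounded in terms of $\|x\|_2$ and $p$. This bounds $x$ on $\Omega_1$.

For $\Omega_0$ we use duality. The cost is convex and continuous on $L^2$, so there is $y\in(zH^2)^\perp=\overline{H^2}$ with $y\in\partial G_j(x)$ a.e.\ on $\Omega_j$. This $y$ minimizes $\sum_j\int_{\Omega_j}G_j^*(y)$ over $\overline{H^2}$, where $G_j^*$ is the convex conjugate. The $G_j^*$ also have quadratic upper and lower bounds, and the first paragraph applies equally to $\overline{H^2}$. Whenever $y'\in\partial G_j(x')$, the growth bounds make $1+|x'|$ and $1+|y'|$ comparable. For any $y'\in\mathbb C$, choose $x'$ with $y'\in\partial G_1(x')$. Then $G_0^*(y')-G_1^*(y')\ge G_1(x')-G_0(x')$, so $G_0^*-G_1^*$ grows quadratically. The exchange argument now bounds $y$, and hence $x$, on $\Omega_0$.
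\end{proof}

\begin{theorem}\label{thm:two}
For the two-level spectrum, $R^*$ depends on $\Omega_0$ only through $p$, and
\[
C(P,\sigma)=R^{lin}(P,\sigma)=R^*(P,\sigma)>C^{open}(P)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma>0$ is arbitrary and $P\le P_1$, for some $P_1=P_1(\nu_0,\nu_1,p,\sigma)>0$;
\item[(ii)] $P<p(\nu_1-\nu_0)$ and $\sigma\ge\sigma_1$, for some finite $\sigma_1=\sigma_1(\nu_0,\nu_1,p,P)$.
\end{itemize}
In case (ii), with $t=p\nu_0/(p\nu_0+P)$ and as $\sigma\to\infty$,
\begin{equation}\label{eq:gain}
C(P,\sigma)-C^{open}(P)=\frac{\nu_0}{2\sigma^2}\left(p+(1-p)t-t^{1-p}\right)+o(\sigma^{-2}).
\end{equation}
\end{theorem}
\begin{proof}
Composition with $\varphi$ and conditional expectation given $\varphi$ both preserve $\mathcal B$. So, as in Lemma~\ref{lem:rear}, $B_L$ is the maximizer for the arc composed with $\varphi$. Hence $R^*$ and all the estimates below depend on $\Omega_0$ only through $p$.

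Let $L=L(P,\sigma)$, and let $f_j$ be the function \eqref{eq:f} on $\Omega_j$. Where $S_N(b)\ge L$, it equals $|b|^2S_z/(2L)-\log|1+b|+\re b$ up to a constant. In case (i) put $\epsilon=1-\nu_0/L$, which tends to zero with $P$. The functions $G_j(x)=\epsilon^{-2}(f_j(\epsilon x)-f_j(0))$ converge locally uniformly to
\[
G_0^\infty=\frac{\sigma^2|x|^2}{2\nu_0}+\Big(\re x-\frac12\Big)_+^2+\re x,\qquad
G_1^\infty=\frac{(\sigma^2+\nu_1-\nu_0)|x|^2}{2\nu_0}+(\re x)^2 .
\]
In case (ii) put $\epsilon=\sigma^{-2}$. Now $L\to L_0=\nu_0/t\in(\nu_0,\nu_1)$, and $G_j(x)=\epsilon^{-1}(f_j(\epsilon x)-f_j(0))$ converges locally uniformly to
\[
G_0^\infty=\frac{|x|^2}{2\nu_0}+(1-t)\re x,\qquad G_1^\infty=\frac{t|x|^2}{2\nu_0}.
\]
In both cases $G_j$ is convex on a disc whose radius $\varrho/\epsilon$ tends to infinity, and one of $\pm(G_1^\infty-G_0^\infty)$ grows quadratically.

Fix $\tau>0$ so small that all convex pairs within $\tau(1+|x|^2)$ of $(G_0^\infty,G_1^\infty)$ satisfy both hypotheses of Lemma~\ref{lem:rear} with the same $a,b$. Fix $K\ge1$ larger than the resulting bound. For small $\epsilon$ we have $|G_j-G_j^\infty|<\tau$ on $|x|\le2K$. On this disc define
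\[
\tilde G_j=\max\{G_j,\ G_j^\infty+\tau(|x|^2-K^2-1)\},
\]
and outside it use the second expression, which is already the larger one near $|x|=2K$. Then $\tilde G_j$ is convex, lies within $\tau(1+|x|^2)$ of $G_j^\infty$, and equals $G_j$ on $|x|\le K$. By symmetry and convexity, the pair $\tilde G_j$ has a minimizer $x$ with real coefficients, and $\|x\|_\infty<K$. So $\epsilon x$ is a local, and hence the global, maximizer of $\J(L,\cdot)$ on $\mathcal B$. We conclude that $\|B_L\|_\infty\le K\epsilon<\varrho$. Thus $(L,B_L)$ is $\Lambda$-regular with $\Lambda$ independent of $\epsilon$.

We verify \eqref{eq:cert} with $F=\nu_0$. In both cases $\mu$ is bounded away from zero on $\Omega_1$, and $\psi=-\mu\Gamma$ on $\Omega_0$. In case (i), $\Gamma$ and $S_N$ equal $S_w+O(\epsilon)$. On $\Omega_0$ we get $\mu=O(\epsilon)$, so $|\psi|^2=O(\epsilon)\mu$. On $\Omega_1$ we get $\psi=(\nu_1-\nu_0-\Gamma)/L+\Gamma/S_N=O(\epsilon)$. In case (ii), $\mu=\psi=0$ on $\Omega_0$ and $\psi=O(1)$ on $\Omega_1$, while $\sigma\to\infty$. So Theorem~\ref{thm:upper} applies for small $\epsilon$.

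It remains to prove \eqref{eq:gain}. By \eqref{eq:Rstar}, $R^*-C^{open}$ lies between the values of $\J(L,B_L)-\J(L,0)$ at $L=L(P,\sigma)$ and at $L=L_0$. The bound on the minimizers holds for both levels and for the limit problem. So both values, multiplied by $\sigma^2$, tend to minus the minimum for $(G_0^\infty,G_1^\infty)$. Let $\lambda=1$ on $\Omega_0$ and $\lambda=t$ on $\Omega_1$. Since $\int x=0$, that minimum is
\[
\frac1{2\nu_0}\min_{x\in zH^2}\int\lambda\left(|x+\nu_0|^2-\nu_0^2\right)=\frac{\nu_0}2\Big(\exp\int\log\lambda-\int\lambda\Big),
\]
by the Szeg\H{o}-Kolmogorov prediction formula. This is \eqref{eq:gain}.
\end{proof}

\section{A Lower Bound beyond Linear Coding}
We now add rare two-valued pulses to a linear scheme. Two-valued strategies of this kind go back to Witsenhausen \cite{Wit}.

Consider a linear $n$-block scheme of power $P$ and rate $R_n$. Suppose that $\m K_s$ water-fills, to level $L$, the covariance $\m K_N$ of $N^n=W^n+\m B_nZ^n$. Put $\m K_y=\m K_s+\m K_N$ and $\m M=\m I/L-\m K_y^{-1}\ge0$.

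\begin{lemma}\label{lem:pulse}
Suppose that $R_n\ge R_0>0$. Let $\m A$ be lower triangular with $\|\m A\|\le K$. Let each $\ell_t$ be a linear function of $Z^{t-1}$ that has unit variance or is zero. If
\begin{equation}\label{eq:test}
\frac1n\Big(\sqrt{2/\pi}\;\E\langle W^n/L-\m MN^n,\m A\ell\rangle-\frac12\tr(\m A^T\m M\m A)\Big)\ge1,
\end{equation}
then $C(P,\sigma)\ge R_n+c$, where $c>0$ depends only on $S_w,P,\sigma,R_0,K$.
\end{lemma}
\begin{proof}
All constants below depend only on the listed quantities. By \eqref{eq:white} and the power constraint,
\begin{equation}\label{eq:apriori}
\m K_N\ge\omega\m I,\qquad\omega\le L\le\tfrac1n\tr\m K_y=O(1),\qquad\tr\m K_s\ge2\omega R_0n .
\end{equation}
Set to zero the columns of $\m A$ with $\ell_t=0$, which preserves \eqref{eq:test}. Let $b_t$ be independent Bernoulli$(\epsilon)$ variables. Take $\Theta=(S^n,b)$ and
\[
X^n=\sqrt{1-\theta}\,S^n+\m B_nZ^n+g,\qquad g=\m A\,(b_t\sgn\ell_t)_{t\le n}.
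\]
If $G$ is a linear function of the noises with $\E|G|^2=O(n)$, and $\m H$ is a bounded matrix, then
\[
\E\langle G,g\rangle=\epsilon\sqrt{2/\pi}\,\E\langle G,\m A\ell\rangle=O(\epsilon n),\qquad\E g^T\m Hg=\epsilon\tr(\m A^T\m H\m A)+O(\epsilon^2n).
\]
Choose $\theta$, of either sign, by $\theta\tr\m K_s=2\E\langle\m B_nZ^n,g\rangle+\E|g|^2$. Then the power is $P$ and $\theta=O(\epsilon)$.

Let $Y^\circ=Y^n-g$ and $D=D(P_{Y^n}\|P_{Y^\circ})$. The vector $Y^\circ$ is Gaussian with covariance $\m K_y-\theta\m K_s$, whose inverse is within $O(\epsilon)$ of $\m K_y^{-1}$. Hence
\begin{align*}
h(Y^n)&=h(Y^\circ)+\E\langle\m K_y^{-1}N^n,g\rangle+\tfrac12\E g^T\m K_y^{-1}g-D+O(\epsilon^2n),\\
h(Y^\circ)&\stackrel{(a)}=h(N^n)+nR_n-\theta\tr\m K_s/(2L)+O(\epsilon^2n),\\
h(Y^n|\Theta)&\stackrel{(b)}\le h(N^n)+\epsilon n\log2,
\end{align*}
where (a) holds because $\m K_y=L$ on the range of $\m K_s$, and (b) holds because $g$ takes at most $2^{\sum b_t}$ values given $b$. Since $\m K_y^{-1}N^n-\m B_nZ^n/L=W^n/L-\m MN^n$, condition \eqref{eq:test} gives
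\[
I(\Theta;Y^n)\ge nR_n+\epsilon n(1-\log2)-D-O(\epsilon^2n).
\]

It remains to bound $D$. Condition on $(S^n,W',Z)$ in \eqref{eq:white}. Then $g=\sqrt\omega\,\m A'b$ for a fixed matrix with $\|\m A'\|^2\le k=K^2/\omega$. By convexity, it suffices to bound
\[
D(P_{\m A'b+\zeta}\|\gamma)=\frac12\E|\m A'b|^2-I(b;\m A'b+\zeta)=\frac12\int_0^1\E\big|\m A'\,\E[b\,|\sqrt s\m A'b+\zeta]\big|^2ds,
\]
where we used F1. Revealing all $b_j$, $j\ne t$, can only increase the mean square of the estimate of $b_t$. It leaves a choice between two Gaussian densities $\phi_0,\phi_1$ with identity covariance and means at squared distance at most $k$. That mean square is therefore at most
\[
\int_{\mathbb R^n}\frac{(\epsilon\phi_1)^2}{(1-\epsilon)\phi_0}\le\frac{\epsilon^2\exp(k)}{1-\epsilon}.
\]
Thus $D=O(\epsilon^2n)$. Fix a small $\epsilon$ and apply Lemma~\ref{lem:code}.
\end{proof}

\begin{theorem}\label{thm:ma}
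Let $S_w=|a/b|^2$, where $a,b$ are real polynomials without zeros in the closed disc and $\deg a>\deg b$. Then $C(P,\sigma)>R^{lin}(P,\sigma)$ for all $P>0$ and $\sigma>0$.
\end{theorem}
\begin{proof}
Take an optimal linear $n$-block scheme. It exists by compactness, water-fills, uses the full power and has rate at least $R_0=\frac12\log(1+P/\|S_w\|_\infty)$. By \eqref{eq:apriori}, each water-filled direction carries at most $\frac12\log(L/\omega)=O(1)$ nats. So $\m M$ has at least $c_1n$ zero eigenvalues, with $c_1>0$ independent of $n$.

For $0<\theta<1$, let $\m A$ be the lower triangular Cholesky factor with $\m A\m A^T=(\m M+\theta\m I)^{-1}$. Then $\|\m A\|\le\theta^{-1/2}$, $\m A^T\m M\m A\le\m I$ and $\|\m M\m A\|^2\le1/\omega$. Hence the two terms of \eqref{eq:test} that contain $\m M$ are bounded uniformly in $n$ and $\theta$. On the other hand,
\[
\frac1n\sum_t\m A_{tt}\ge\det(\m M+\theta\m I)^{-1/(2n)}\ge\theta^{-c_1/2}(1+1/\omega)^{-1/2}.
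\]
Let $q=\deg a$. The polynomial $z^q\bar b$ is strictly causal. For $t>q$, let $\ell_t$ be $\pm(z^q\bar bZ)_t$ normalized to unit variance, and let $\ell_t=0$ otherwise. The cross-spectrum of $W$ with $z^q\bar bZ$ is $z^{-q}a\bar a/\bar b$. It has no positive powers and a nonzero constant term. With the right sign, for $t>q$ we get $\E W_k\ell_t=0$ for $k>t$ and $\E W_t\ell_t=c_2>0$. Thus $\E\langle W^n,\m A\ell\rangle=c_2\sum_{t>q}\m A_{tt}$. For a fixed small $\theta$, \eqref{eq:test} holds for all large $n$, and Lemma~\ref{lem:pulse} completes the proof.
\end{proof}

\section{The Optimality Criterion and Discussion}
\begin{definition}
Let $l^*$ be the supremum of the levels $l$ such that $S_w$ agrees a.e.\ on $\{S_w<l\}$ with the boundary values of an $H^\infty$ function. The critical power is $P^*=\int(l^*-S_w)_+$.
\end{definition}

A function in $H^\infty$ that is real on the whole circle is constant, so $w_{\min}\le l^*\le\|S_w\|_\infty$.

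\begin{theorem}\label{thm:crit}
Let $S_w$ be positive, nonconstant and H\"older continuous, and fix $P>0$. For all sufficiently large $\sigma$, we have $R^{lin}(P,\sigma)=R^*(P,\sigma)$ and
\begin{itemize}
\item[(i)] $C(P,\sigma)=R^{lin}(P,\sigma)$ if $P<P^*$;
\item[(ii)] $C(P,\sigma)>R^{lin}(P,\sigma)$ if $P>P^*$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $S_w\in C^\beta$ with $0<\beta<1$, and let $L=L(P,\sigma)$, which tends to $L_0$.

\emph{Step 1: $\|B_L\|_{C^\beta}=O(\sigma^{-2})$.} Put $m_B=\min(S_N,L)$, so that $1/S_N+\mu=1/m_B$. Condition \eqref{eq:stat} says that $B$ is a fixed point of the map $B\mapsto B'$, where $B'$ is the strictly causal solution of
\[
[B'S_z/m_B]_+=[S_w/L-S_w/m_B]_+ .
\]
If $H$ is the outer factor of $S_z/m_B$, the unique solution is $B'=H^{-1}[(S_w/L-S_w/m_B)/\bar H]_+$. On the ball $\|B\|_{C^\beta}\le K\sigma^{-2}$, $S_N$ tends to $S_w$ in $C^\beta$, uniformly as $\sigma\to\infty$. So for $\sigma$ large in terms of $K$, the norms of $m_B$ and $1/m_B$ have bounds independent of $K$. By F5, $\|B'\|_{C^\beta}\le K'\sigma^{-2}$ with $K'$ independent of $K$. Take $K=K'$. The ball is convex and compact in the uniform norm, and the map is continuous there, because limits of solutions solve the limiting equation. Schauder's theorem gives a fixed point, which is $B_L$ by Lemma~\ref{lem:lin}.

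It follows that $(L,B_L)$ is $\Lambda$-regular with $\Lambda$ independent of large $\sigma$. Moreover, $S_N\to S_w$ uniformly, $\Gamma=O(1)$ and $\|r\|_{C^\beta}=O(1/\sigma)$.

\emph{Step 2: $R^{lin}=R^*$.} For a linear scheme, the vector in Lemma~\ref{lem:red} is $\eta=\m G\xi+\eta'$, with $\eta'$ a function of $\Theta'$. Translation does not change $\Phi$. Apply Lemma~\ref{lem:key} to $\m G\xi$ with $\m\Delta=\T([r]_+)$, whose norm is $O(1/\sigma)$ by F5. If $s_i$ are the singular values of $\m G$, then
\[
\E\Phi(\eta)\ge\sum_i\Big(\frac{c_0}2\log(1+s_i^2)-\frac{K_2}{\sigma^2}s_i^2\Big)
\]
for a constant $K_2$. For large $\sigma$, the terms with $s_i^2\le2K_1$ are nonnegative. Let $\Sigma$ be the sum of the remaining $s_i^2$, and let $\m\Pi$ project onto their left singular vectors. By \eqref{eq:T2},
\[
\Sigma\le\E|\m\Pi\eta|^2\le K_1(\operatorname{rank}\m\Pi+D_n)\le\Sigma/2+K_1D_n .
\]
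So $\E\Phi(\eta)\ge-D_n$ for large $\sigma$, and \eqref{eq:red} gives $R^{lin}\le R^*$.

\emph{Step 3: proof of (i).} Choose $l\in(L_0,l^*)$ and $F\in H^\infty$ equal to $S_w$ on $\{S_w<l\}$. Averaging $F(z)$ with $\overline{F(\bar z)}$ makes its coefficients real. For large $\sigma$, $\mu$ is bounded away from zero on $\{S_w\ge l\}$, and elsewhere $S_w-\bar F=0$. Hence $|\psi|=O(1)\mu$, and \eqref{eq:cert} holds. Theorem~\ref{thm:upper} gives (i).

\emph{Step 4: proof of (ii).} Choose $l\in(l^*,L_0)$. For large $\sigma$, $\mu=0$ on $\{S_w<l\}$. Suppose that $C=R^*$, and take the schemes with $\m B_n=\T(B_L)$ from Lemma~\ref{lem:lin}, whose rates tend to $C$. Let $u,v$ be real polynomials with $v(0)=0$ and $\int|v|^2S_z=1$. Take $\m A=\T(u)$, and $\ell_t=(vZ)_t$ for $t>\deg v$, with $\ell_t=0$ otherwise. By F4, the left side of \eqref{eq:test} tends to
\[
\sqrt{2/\pi}\int\psi_0\bar u\bar v-\frac12\int\mu|u|^2,\qquad\psi_0=S_w/L-\mu\Gamma .
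\]
By Lemma~\ref{lem:pulse}, this limit is at most $1$. Optimizing over real multiples of $u$, we obtain
\[
\Big|\int\psi_0\bar u\bar v\Big|^2\le\pi\int\mu|u|^2\int S_z|v|^2 .
\]
By homogeneity and density, and because the forms are real, this holds for all $u\in H^2$ and $v\in zH^2$. For $\theta>0$, let $H_\theta$ be the outer factor of $\mu+\theta$. Applying F6 to $\psi_0/(\bar H_\theta\bar H_z)$, we find $F_\theta\in H^\infty$ with
\[
|\psi_0-\bar F_\theta|^2\le\pi(\mu+\theta)S_z\quad\text{a.e.}
\]
A weak-$*$ limit point $F\in H^\infty$ as $\theta\to0$ satisfies $\bar F=\psi_0=S_w/L$ on $\{\mu=0\}$. Thus $S_w=LF$ on $\{S_w<l\}$, which contradicts $l>l^*$.
\end{proof}

Both cases of Theorem~\ref{thm:crit} occur. First, let $S_w$ be rational. If it agrees with $F\in H^\infty$ on a set of positive measure, then clearing denominators and using boundary uniqueness gives $S_w=F$ on the whole circle, which is impossible. So $P^*=0$ for every positive nonwhite ARMA spectrum, and at each power linear coding is suboptimal for large $\sigma$.

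Second, consider the Lipschitz spectrum
\[
S_w(e^{i\theta})=\big(\sqrt{1+x}-\sqrt x\big)^2,\qquad x=\max(\cos\theta,1/8).
\]
The function $f(x)=2x+1-\sqrt{(2x+1)^2-1}$ maps the complement of $[-1,0]$ in the sphere onto the disc. So $f((z+1/z)/2)$ lies in $H^\infty$, and it equals $S_w$ on $\{S_w<1/2\}$. Hence $l^*=1/2=\max S_w$. For large $\sigma$, linear coding is optimal on this channel while the water level is below the top of the spectrum, and suboptimal once it is above.

\begin{remark}
The upper bound of \cite{LE1,LE2} does not yield these capacities. It maximizes $\frac12\int\log\big((S_s+|1+B|^2S_w)/S_w\big)$ under the same power constraint. At $B=B_L$ and $S_s=S_y-S_N$, this objective equals $\frac12\int\log\big(1+S_s/(|1+B|^2S_w)\big)$. This exceeds $R^*$, because $B_L\neq0$ a.e.
\end{remark}

\section{Conclusion}
We have determined the noisy feedback capacity for partial-band interference in the two regimes of Theorem~\ref{thm:two}, and for H\"older spectra below the critical power when the feedback noise is large. In these cases a time-invariant linear scheme is optimal among all encoders. Nonlinear coding is strictly better above the critical power for large feedback noise, and at all powers and noise levels for the moving average channels of Theorem~\ref{thm:ma}. We have not optimized the thresholds on $P$ and $\sigma$, and the case $P=P^*$ is not covered. The exact capacity in the cases where linear coding fails is not determined here.

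\begin{thebibliography}{99}
\bibitem{CP} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, pp. 37--43, 1989.
\bibitem{Kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 57--85, 2010.
\bibitem{FS} D. Fay and O. Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk-Kailath scheme,'' arXiv:2609.12069, 2026.
\bibitem{SXH} J. Su, Y. Xu and G. Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.
\bibitem{KLW} Y.-H. Kim, A. Lapidoth and T. Weissman, ``The Gaussian channel with noisy feedback,'' in \emph{Proc. IEEE ISIT}, 2007, pp. 1416--1420.
\bibitem{Nam} H. Nam, J. Jang, V. Tripathi and D. J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118, 2026.
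\bibitem{CL} Z. Chance and D. J. Love, ``A noisy feedback encoding scheme for the Gaussian channel,'' in \emph{Proc. IEEE ICASSP}, 2010, pp. 3482--3485.
\bibitem{LE1} C. Li and N. Elia, ``Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme,'' arXiv:1108.2816, 2011.
\bibitem{LE2} C. Li and N. Elia, ``Upper bound on the capacity of Gaussian channels with noisy feedback,'' arXiv:1201.1588, 2012.
\bibitem{LLPS} C. Li, Y. Liang, H. V. Poor and S. Shamai, ``Secrecy capacity of colored Gaussian noise channels with feedback,'' arXiv:1801.06702, 2018.
\bibitem{XCWZ} R. Xu, J. Chen, T. Weissman and J.-K. Zhang, ``When is noisy state information at the encoder as useless as no information or as good as noise-free state?'' arXiv:1611.00270, 2016.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 1261--1282, 2005.
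\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014, Ch. 5.
\bibitem{BS} A. B\"ottcher and B. Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999, Ch. 5.
\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, vol. I. Cambridge University Press, 1959, Ch. III.
\bibitem{Neh} Z. Nehari, ``On bounded bilinear forms,'' \emph{Ann. of Math.}, vol. 65, pp. 153--162, 1957.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3992--4002, 2016.
\bibitem{Sha} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, pp. 289--293, 1958.
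\bibitem{Leh} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' arXiv:1006.3028, 2010.
\bibitem{Pri} R. Price, ``A useful theorem for nonlinear devices having Gaussian inputs,'' \emph{IRE Trans. Inf. Theory}, vol. 4, pp. 69--72, 1958.
\bibitem{Eld} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, pp. 737--755, 2020.
\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, pp. 131--147, 1968.
\end{thebibliography}

\end{document}
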